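# The Minimax Rate of Projected Stationarity for Nonstationary Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Mandal and Wells recently bounded the average projected stationarity gap of Matrix–Shampoo on time-varying nonconvex objectives, charging only for variation along the realized iterates. Their bound has a floor that does not vanish with the horizon $T$. We determine how far it can be improved. Let $B$ bound the initial suboptimality plus the pathwise variation. Over convex bodies in $\mathbb R^d$, the minimax gap is of order $(dB/T)^{2/5}$. The upper and lower bounds match without logarithmic factors, and they match in every problem parameter once $dB/T$ is small. The exponent is $2/5$ on every convex body, whereas unconstrained SGD attains $1/2$. Our optimal method replaces the projection by an average of barrier proximal maps at geometrically spaced scales. The lower bound also shows that no procedure can remove the floor from a dimension-free guarantee. For Matrix–Shampoo itself, the floor is attained on an interval under every tuning.

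## 1 Introduction

Consider a learner who faces, on a convex body $\Theta\subset\mathbb R^d$ of diameter $D$, the sequence of problems

$$\min_{\theta\in\Theta}F_t(\theta),\qquad t=1,\dots,T. \tag{Opt}$$

Each $F_t$ is $L$-smooth, may be nonconvex, and may depend on the past. In round $t$ the learner chooses $\theta_t$ and sees one stochastic gradient with noise level $\sigma$. For $0<\gamma\le 1/(2L)$, performance is measured by the average projected stationarity gap

$$S_T:=\frac1T\sum_{t=1}^T\|\mathcal G(\theta_t,\nabla F_t(\theta_t))\|^2,\qquad \mathcal G(x,h):=\frac{x-\Pi_\Theta(x-\gamma h)}{\gamma}.$$

Sarkar, Mandal and Wells [1] measure nonstationarity only at the points that the learner visits. With $F_\star$ a common lower bound on the objectives, their budget is

$$\mathcal B_T:=F_1(\theta_1)-F_\star+\mathcal V_T,\qquad \mathcal V_T:=\sum_{t=1}^{T-1}\big[F_{t+1}(\theta_{t+1})-F_t(\theta_{t+1})\big]_+ .$$

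Put $G:=LD$. Their Theorem 4 concerns Matrix–Shampoo with stepsize $\gamma$, momentum $\beta_1$ and ridge $\varepsilon$. Without further assumptions on the second-moment factors it gives, at a fixed confidence level,

$$S_T\lesssim \frac{\mathcal B_T}{\gamma T}+\beta_1^2G^2+\frac{1-\beta_1}{1+\beta_1}\sigma^2+\frac{G^6+\sigma^6}{\varepsilon^2}+o_T(1). \tag{1}$$

The best choice of $\beta_1$ and $\varepsilon$ leaves a floor of order $\min\{\sigma^2,G^2\}$. This prompts a first question: *does the floor belong to the analysis, to the algorithm, or to the problem?*

Two neighboring problems have no floor. Without constraints, summing the descent lemma for SGD with stepsize $\alpha\le1/L$ gives $\mathbb ES_T\le 2\mathbb E\mathcal B_T/(\alpha T)+\alpha L\sigma^2$. With constraints and a fixed objective, projected SGD attains the dimension-free rate $T^{-1/2}$ [4]. Both rates have exponent $1/2$, which leads to a second question: *what is the best rate when constraints and pathwise variation occur together?*

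### 1.1 Our Contributions

1. **A bound without a floor.** Suppose that $\mathcal B_T\le B$ and that $\Theta$ has a self-concordant barrier with parameter $\nu$. Under the assumptions of [1], we give a method whose high-probability gap has leading term
$$r_T(\nu):=\left(\frac{\nu\,\sigma^2G\,B}{\gamma T}\right)^{2/5}.$$
One may always take $\nu=d$. The bound does not depend on how thin $\Theta$ is.

2. **A matching minimax lower bound.** For small $B/T$, every causal procedure has worst-case gap at least of order $r_T(1)$ on every convex body, and $r_T(d)$ on the simplex. When $d\ge T$, the gap on the simplex is at least of order $\min\{\sigma^2,G^2\}$. The floor in (1) is therefore optimal among dimension-free guarantees.

3. **The floor of Matrix–Shampoo.** On an interval, where the minimax gap vanishes, every tuning of Matrix–Shampoo has worst-case gap at least of order $\min\{\sigma^2,G^2\}$.

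### 1.2 Related Work

The closest results are (1) and a projected-stationarity bound for Adam under distribution shift [2]. The minimax theorem of [1] concerns tracking under strong monotonicity and gives no lower bound for (1).

For a fixed objective, a $\sigma^2$ floor appears in the projected-gradient analysis of [3]. It can be removed through the Moreau envelope [4] or through gradient averaging [5], which recovers the optimal unconstrained exponent [6]. The first argument compares objective values at points that are never visited, and the second compares consecutive gradients. The budget $\mathcal V_T$ controls neither.

In online nonconvex optimization, [7, 8] study window-averaged objectives with several oracle calls per round. Guan, Zhou and Liang [9] obtain tight single-oracle bounds for linear-span methods without constraints. Hallak [10] analyzes nested and single-call proximal-gradient methods for time-varying composite objectives. To our knowledge, neither the exponent $2/5$ nor the dependence on dimension has been identified before.

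Several ingredients come from earlier work. Losses built around the current iterate appear in [8], and rare large gradients drive the counterexamples of [11]. Self-concordant barriers [12–14] are used in online learning [15] and stochastic interior-point methods [16, 17]. Our potential is a proximal average [18], a construction used to approximate nonsmooth problems in [19].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|v\|_M^2:=v^{\mathsf T}Mv$. A convex body is a compact convex set with nonempty interior. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and universal. The *simplex* and the *spectraplex* of order $k\ge2$ are

$$\Big\{x\in\mathbb R^k:x\ge0,\ \textstyle\sum_ix_i\le D/\sqrt2\Big\},\qquad \Big\{W\in\mathbb S^k:W\succeq0,\ \operatorname{tr}W\le D/\sqrt2\Big\},$$

where $\mathbb S^k$ is the space of symmetric $k\times k$ matrices. Both have diameter $D$.

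Let $b$ be a $\nu$-self-concordant barrier for $\Theta$, with $\nu\ge1$ and $\min b=0$. For $z\in\operatorname{int}\Theta$ put $\|v\|_z:=\|v\|_{\nabla^2b(z)}$. We use three standard facts [13, Sections 4.1–4.2].

- **(B1)** If $\|v\|_z\le1/2$, then $z+v\in\operatorname{int}\Theta$ and $b(z+v)\le b(z)+\langle\nabla b(z),v\rangle+\|v\|_z^2$.
- **(B2)** If $z+v\in\operatorname{int}\Theta$, then $\langle\nabla b(z+v)-\nabla b(z),v\rangle\ge\|v\|_z^2/(1+\|v\|_z)$.
- **(B3)** For every $y\in\Theta$, $\langle\nabla b(z),y-z\rangle\le\nu$.

Every convex body in $\mathbb R^d$ has a barrier with $\nu=d$ [14]. Logarithmic barriers give $\nu=1$ for ellipsoids, and $\nu=k+1$ for the simplex and the spectraplex [12].

### 2.1 Problem Setup

We use the assumptions of [1, Theorem 4], in vectorized form.

**Assumption 1 (Predictability).** There is a filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial, such that $F_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable. The observation $g_t=\nabla F_t(\theta_t)+\xi_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.

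**Assumption 2 (Regularity).** Each $F_t$ has an $L$-Lipschitz gradient on $\Theta$, satisfies $F_t\ge F_\star$, and attains its minimum at an interior point.

**Assumption 3 (Light tails).** Almost surely, $\mathbb E[\exp(\|\xi_t\|^2/\sigma^2)\mid\mathcal F_{t-1}]\le2$.

Assumption 2 gives $\|\nabla F_t\|\le G$, so $S_T\le G^2$ always. Assumption 1 allows $F_t$ to depend on $\theta_1,\dots,\theta_t$, as happens in policy optimization and performative prediction [20].

A *causal procedure* starts at a deterministic $\theta_1\in\Theta$ and chooses $\theta_{t+1}\in\Theta$ from $g_1,\dots,g_t$ and a private random seed. A *problem* generates $F_t$ and the law of $g_t$ from the history. Let $\mathcal M_T(\Theta)$ be the class of problems that satisfy Assumptions 1–3 and $\mathcal B_T\le B$ against every causal procedure. The minimax gap is

$$\mathfrak R_{T,\delta}(\Theta):=\inf_{\text{procedures}}\ \inf\Big\{q\ge0:\sup_{P\in\mathcal M_T(\Theta)}\mathbb P_P(S_T>q)\le\delta\Big\}.$$

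Our method uses a softened projection. Given $\tau\in(0,1/2]$, put $K:=\lceil\log_2(1/\tau)\rceil$, so that $K\tau\le1$. For $1\le j\le K$ let $\ell_j:=2^{-j}\gamma G$ and $c_j:=\ell_j^2/\nu$, and define

$$z_j(u):=\operatorname*{arg\,min}_z\Big\{\tfrac12\|z-u\|^2+c_jb(z)\Big\},\qquad \Pi_\tau(u):=(1-K\tau)\Pi_\Theta(u)+\tau\sum_{j=1}^Kz_j(u).$$

> **Algorithm 1: Barrier-averaged SGD**
>
> **Require:** a barrier $b$ and $\tau\in(0,1/2]$. Set $\kappa=\min\{\tau/16,\ \tau^2G^2/\sigma^2\}$, $\alpha=\gamma\tau\kappa/\nu$, $R=\tau G/(8\kappa)$ and $\theta_1=\arg\min b$.
>
> **For** $t=1,\dots,T$:
>
> 1. Solve $\Pi_\tau(u_t)=\theta_t$, and set $\lambda_t\gets(u_t-\theta_t)/\gamma$.
> 2. $J_t\gets\sum_{j=1}^K\big(I+c_j\nabla^2b(z_j(u_t))\big)^{-1}$.
> 3. $M_t\gets\big(I+(\nu J_t)^{-1}+\lambda_t\lambda_t^{\mathsf T}/G^2\big)^{-1}$.
> 4. Observe $g_t$, and set $\bar g_t\gets g_t/\max\{1,\|g_t\|/R\}$.
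> 5. $\theta_{t+1}\gets\theta_t-\alpha M_t(\bar g_t+\lambda_t)$.

Step 1 is a smooth convex minimization that does not involve the objective. We show in Appendix A.1 that it has a unique solution and that all iterates lie in $\operatorname{int}\Theta$.

## 3 Main Results

We begin with a bound in terms of the realized budget.

**Theorem 1 (High-probability stationarity without a floor).** *Under Assumptions 1–3, for every $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$S_T\lesssim\underbrace{\tau^2G^2}_{\text{softening}}+\underbrace{\frac{\nu\mathcal B_T}{\gamma T}\Big(\frac1{\tau^2}+\frac{\sigma^2}{\tau^3G^2}\Big)}_{\text{pathwise budget}}+\underbrace{\frac{\sigma^2}{T}\log\frac2\delta}_{\text{fluctuation}}. \tag{2}$$

*If $\mathcal B_T\le B$, a deterministic choice of $\tau$ gives*

$$S_T\lesssim r_T(\nu)+G\sqrt{\frac{\nu B}{\gamma T}}+\frac{\sigma^2}{T}\log\frac2\delta. \tag{3}$$

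Thus the gap vanishes whenever $\nu B=o(T)$ and the other parameters are fixed. Each barrier scale $\ell_j$ lets the method respond to feasible displacements of length about $\ell_j$. Because the scales are geometric, all of them together perturb the projection by at most $\tau\gamma G$. This is why no logarithm appears.

**Theorem 2 (Lower bound for all causal procedures).** *Let $B\ge LD^2$ and $0<\Gamma\le G$. Consider either of the following cases.*

*(a) $\Theta$ is the simplex or the spectraplex of order $k\ge2$, and*

$$r:=\min\Big\{\Gamma^2e^{-\Gamma^2/\sigma^2},\ \Big(\frac{k\sigma^2\Gamma B}{\gamma T}\Big)^{2/5}\Big\}.$$

*(b) $\Theta$ is any convex body, $k=1$, and $r$ is the minimum of the same two terms and $(\gamma\Gamma^2/D)^2$.*

*For every $T\ge1$ and every causal procedure, there is a problem in $\mathcal M_T(\Theta)$ with $\mathcal V_T=0$ on which $\mathbb P(S_T\ge cr)\ge1/2$.*

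In case (a), take $\Gamma=\min\{\sigma,G\}$ and $k\ge T$. Then $kB/(\gamma T)\ge G^2$, so $r\gtrsim\min\{\sigma^2,G^2\}$. No procedure can therefore remove the floor in (1) without paying for the dimension or the geometry of the domain.

Informally, the exponent arises as follows. The problem imitates a concave function whose slope changes by order $G$ across a boundary layer of width $w$. Outside the layer, the squared gap is at least of order $r=(kw/\gamma)^2$. Inside it, rare reversals of the gradient produce the same average gap. Noise hides these reversals, so that an observation shifts the conditional mean gradient by only $r/\sigma$. Against curvature $G/w$, such a shift yields descent of order $(r/\sigma)^2w/G$ per round. Equating this with $B/T$ gives $r=r_T(k)$.

**Corollary 1 (Minimax rate).** *Fix $\delta\in(0,1/2)$, and let $B\ge LD^2$ and $d\ge2$. If $\sigma\ge G$, or if $r_T(d)\le G^2e^{-G^2/\sigma^2}$, then*

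$$\sup_{\Theta}\mathfrak R_{T,\delta}(\Theta)\asymp\min\Big\{G^2,\ \Big(\frac{d\,\sigma^2G\,B}{\gamma T}\Big)^{2/5}\Big\},$$

*where the supremum is over convex bodies in $\mathbb R^d$ of diameter $D$. The simplex and the spectraplex of order $d$ each have this minimax rate. Moreover, every fixed convex body satisfies*

$$r_T(1)\lesssim\mathfrak R_{T,\delta}(\Theta)\lesssim r_T(\nu)$$

*once $B/T$ is sufficiently small. The implied constants depend only on $\delta$.*

In particular, the rate on a Frobenius ball is $r_T(1)$ in every dimension. For fixed $L,D,\sigma,\gamma$, a vanishing gap is achievable uniformly over all bodies in $\mathbb R^d$ if and only if $dB/T\to0$.

## 4 The floor of Matrix–Shampoo

Theorem 2 leaves open the possibility that Matrix–Shampoo has a vanishing gap in low dimension. We now rule this out. For a $1\times1$ parameter, Algorithm 1 of [1] reads

$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{\alpha\,\widehat m_t}{\sqrt{1+\widehat v_t/\varepsilon}}\Big), \tag{4}$$

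where $\widehat m_t$ and $\widehat v_t$ are the bias-corrected exponential averages of $g_t$ and $g_t^2$, with parameters $\beta_1$ and $\beta_2$.

**Theorem 3 (The floor is attained on an interval).** *Let $\Theta=[0,D]$ and $B\ge LD^2$. For every $T\ge1$, $\theta_1\in\Theta$, $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$, there is a problem in $\mathcal M_T(\Theta)$ with $\mathcal V_T=0$ on which (4) satisfies*

$$\mathbb P\big(S_T\ge c\min\{\sigma^2,G^2\}\big)\ge\tfrac12 .$$

The tuning may depend on $T$, and the result holds for every $\gamma\le1/(2L)$, including the choice $\gamma=\alpha$ made in [1]. The construction keeps $g_t^2$ constant, so it applies equally to projected Adam and momentum SGD. On the same class, with $B$ and $\gamma$ fixed, Algorithm 1 has gap $O(T^{-2/5})$.

## 5 Conclusion

Under a pathwise variation budget, the minimax projected stationarity gap over convex bodies in $\mathbb R^d$ is of order $(dB/T)^{2/5}$. The floor in (1) is necessary for Matrix–Shampoo already in dimension one, and for every procedure in high dimension. In fixed dimension it can be removed, but the unconstrained exponent $1/2$ is out of reach.

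Our lower bounds use objectives that react to the iterates, as Assumption 1 permits. They do not cover sequences fixed in advance, or variation measured in the supremum norm. The exact dependence on the geometry of a general body, between $r_T(1)$ and $r_T(\nu)$, remains open. Algorithm 1 also uses $B$ and $\sigma$ for tuning, and we have not tried to reduce its arithmetic cost.

## A Appendix

### A.1 Proof of Theorem 1

For $x=\Pi_\tau(u)$, abbreviate $z_j=z_j(u)$, $Q_j=I+c_j\nabla^2b(z_j)$ and $J=\sum_jQ_j^{-1}$. Define $\lambda$ and $M$ as in Algorithm 1. We shall use

$$u-z_j=c_j\nabla b(z_j),\qquad \tfrac12\tau\gamma G\le\ell_K\le\tau\gamma G,\qquad M\preceq I,\qquad\|\lambda\|_M\le G.$$

The last inequality follows from $M\preceq(I+\lambda\lambda^{\mathsf T}/G^2)^{-1}$.

**Lemma 1 (Local length of a chord).** *For $z\in\operatorname{int}\Theta$ and $y\in\Theta$, we have $\|y-z\|_z\le4\nu+\langle\nabla b(z),z-y\rangle$.*

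*Proof.* Put $v=(y-z)/2$. Applying (B3) at $z+v$ gives $\langle\nabla b(z+v),v\rangle\le\nu$. By (B2),

$$\|v\|_z-1\le\frac{\|v\|_z^2}{1+\|v\|_z}\le\nu-\langle\nabla b(z),v\rangle .$$

Multiply by two and use $\nu\ge1$. ∎

**Lemma 2 (The potential).** *Every $x\in\operatorname{int}\Theta$ equals $\Pi_\tau(u)$ for exactly one $u$. There is a function $\Phi\ge0$ on $\operatorname{int}\Theta$, with $\Phi(\theta_1)=0$, such that $\|\Delta\|_{M^{-1}}\le\tau^2\gamma G/(4\nu)$ implies $x+\Delta\in\operatorname{int}\Theta$ and*

$$\Phi(x+\Delta)\le\Phi(x)+\langle\lambda,\Delta\rangle-\frac{\|\Delta\|^2}{2\gamma}+\frac{\nu}{\gamma\tau}\|\Delta\|_{M^{-1}}^2 .$$

*Proof.* Let $p_0=1-K\tau$, $z_0(u)=\Pi_\Theta(u)$, and $q_0=\frac12\|\cdot\|^2$ on $\Theta$. For $j\ge1$, let $p_j=\tau$ and $q_j=\frac12\|\cdot\|^2+c_jb$ on $\operatorname{int}\Theta$. Extend these functions by $+\infty$. Each conjugate $q_j^*$ is differentiable with gradient $z_j(\cdot)$, so $\Pi_\tau=\nabla\sum_jp_jq_j^*$.

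All the $q_j$ are bounded on a small ball around $x$. Hence $\sum_jp_jq_j^*(u)-\langle u,x\rangle$ is coercive, and a minimizer solves $\Pi_\tau(u)=x$. For $j\ge1$ the map $z_j(\cdot)$ has Jacobian $Q_j^{-1}\succ0$. Thus $\Pi_\tau$ is strictly monotone and the solution is unique.

Define

$$\Psi(x):=\inf\Big\{\sum_{j=0}^Kp_jq_j(y_j):\sum_{j=0}^Kp_jy_j=x\Big\},\qquad\Phi(x):=\frac{\Psi(x)-\frac12\|x\|^2}{\gamma}.$$

Jensen's inequality and $b\ge0$ give $\Phi\ge0$. Taking every $y_j=\theta_1$ gives $\Phi(\theta_1)=0$. Since $q_j(y_j)\ge q_j(z_j)+\langle u,y_j-z_j\rangle$, the infimum at $x=\Pi_\tau(u)$ is attained by $y_j=z_j$.

For $j\ge1$ put $v_j=Q_j^{-1}J^{-1}\Delta/\tau$. Then $\tau\sum_jv_j=\Delta$, and

$$\sum_{j=1}^Kv_j^{\mathsf T}Q_jv_j=\frac{\Delta^{\mathsf T}J^{-1}\Delta}{\tau^2}\le\frac{\nu}{\tau^2}\|\Delta\|_{M^{-1}}^2\le\frac{\tau^2\gamma^2G^2}{16\nu}\le\frac{c_K}4 .$$

As $c_j\ge c_K$, we get $\|v_j\|_{z_j}\le1/2$. By (B1), $z_j+v_j$ is interior and

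$$q_j(z_j+v_j)\le q_j(z_j)+\langle u,v_j\rangle+v_j^{\mathsf T}Q_jv_j.$$

The decomposition $x+\Delta=p_0z_0+\tau\sum_{j\ge1}(z_j+v_j)$ shows that $x+\Delta$ is interior and that

$$\Psi(x+\Delta)\le\Psi(x)+\langle u,\Delta\rangle+\frac\nu\tau\|\Delta\|_{M^{-1}}^2.$$

Subtract $\frac12\|x+\Delta\|^2$ and divide by $\gamma$. ∎

**Lemma 3 (The preconditioned residual controls the gap).** *If $x=\Pi_\tau(u)$ and $\|h\|\le G$, then $\|\mathcal G(x,h)\|\le2\tau G+22\|h+\lambda\|_M$.*

*Proof.* Let $y=\Pi_\Theta(u)$. The projection inequality and (B3) give

$$\|y-z_j\|^2\le\langle u-z_j,y-z_j\rangle\le\nu c_j=\ell_j^2. \tag{5}$$

Consequently $\|x-y\|\le\tau\sum_j\ell_j\le\tau\gamma G$.

Put $n=h+\lambda$ and $x^+=\Pi_\Theta(x-\gamma h)=\Pi_\Theta(u-\gamma n)$. Define

$$s=x^+-y,\qquad m_0=\langle y-u,s\rangle\ge0,\qquad m=\|s\|^2+m_0 .$$

The projection inequality at $x^+$, tested against $y$, gives

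$$m\le-\gamma\langle n,s\rangle\le\gamma\|n\|_M\|s\|_{M^{-1}}. \tag{6}$$

Suppose that $\ell_j\le\sqrt m$. Lemma 1 and (5) yield

$$c_j\|y-z_j\|_{z_j}\le4\ell_j^2,\qquad c_j\|x^+-z_j\|_{z_j}\le4\ell_j^2-\langle u-z_j,s\rangle\le4\ell_j^2+m_0+\ell_j\|s\| .$$

Adding these gives $c_j\|s\|_{z_j}\le10m$. We now bound the three terms of $\|s\|_{M^{-1}}^2$. First, $\|s\|\le\sqrt m\le m/\ell_j$. Second, $J^{-1}\preceq Q_j$ and $\nu\ge1$ give

$$s^{\mathsf T}(\nu J)^{-1}s\le\|s\|^2+\frac{(c_j\|s\|_{z_j})^2}{\nu c_j}\le101\frac{m^2}{\ell_j^2}.$$

Third, since $\gamma G\ge2\ell_j$ and $\tau\le1/2$,

$$\frac{|\langle\lambda,s\rangle|}G\le\frac{m_0+\|x-y\|\|s\|}{\gamma G}\le\frac m{2\ell_j}+\frac{\sqrt m}2\le\frac m{\ell_j}.$$

Thus $\|s\|_{M^{-1}}\le11m/\ell_j$, and (6) gives $\ell_j\le11\gamma\|n\|_M$.

If $\sqrt m\ge\ell_K$, apply this to the largest scale $\ell_j\le\sqrt m$. It yields $\min\{\sqrt m,\gamma G\}\le2\ell_j\le22\gamma\|n\|_M$. Otherwise $\sqrt m\le\tau\gamma G$. In both cases the claim follows from

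$$\gamma\|\mathcal G(x,h)\|\le\min\{\gamma G,\ \|x-y\|+\|s\|\}\le\tau\gamma G+\min\{\gamma G,\sqrt m\}.\qquad∎$$

**Proof of Theorem 1.**

*Step 1: feasibility and descent.* Write $h_t=\nabla F_t(\theta_t)$, $n_t=h_t+\lambda_t$ and $\omega_t=g_t-\bar g_t$. The vector $\bar g_t$ is the projection of $g_t$ onto the ball of radius $R\ge2G$, which contains $h_t$. Hence

$$\|\bar g_t-h_t\|\le\|\xi_t\|,\qquad\|\omega_t\|\le\|\xi_t\|\,\mathbf 1\{\|\xi_t\|>R/2\}.$$

Moreover,

$$\|\theta_{t+1}-\theta_t\|_{M_t^{-1}}=\alpha\|\bar g_t+\lambda_t\|_{M_t}\le2\alpha R=\frac{\tau^2\gamma G}{4\nu}.$$

By induction, Lemma 2 applies in every round. Add its inequality to the descent lemma for $F_t$. Using $L\le1/\gamma$, $\alpha\nu/(\gamma\tau)=\kappa\le1/32$ and Young's inequality, we get

$$\begin{aligned}\frac{(F_t+\Phi)(\theta_{t+1})-(F_t+\Phi)(\theta_t)}\alpha&\le-\langle M_tn_t,\,n_t+\xi_t-\omega_t\rangle+2\kappa\|n_t\|_{M_t}^2+2\kappa\|\xi_t\|^2\\&\le-\tfrac12\|n_t\|_{M_t}^2-\langle M_tn_t,\xi_t\rangle+\|\omega_t\|^2+2\kappa\|\xi_t\|^2 .\end{aligned}$$

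Telescoping gives $\sum_t[F_t(\theta_t)-F_t(\theta_{t+1})]\le\mathcal B_T$. Since $\Phi(\theta_1)=0\le\Phi(\theta_{T+1})$,

$$\tfrac12\sum_t\|n_t\|_{M_t}^2\le\frac{\mathcal B_T}\alpha-\sum_t\langle M_tn_t,\xi_t\rangle+\sum_t\|\omega_t\|^2+2\kappa\sum_t\|\xi_t\|^2. \tag{7}$$

*Step 2: concentration.* For predictable vectors $v_t$, the sub-Gaussian martingale inequality [1, Lemma 1(ii)] gives, with probability at least $1-\delta/3$,

$$\Big|\sum_t\langle v_t,\xi_t\rangle\Big|\le\tfrac14\sum_t\|v_t\|^2+C\sigma^2\log\frac6\delta.$$

We apply it to $v_t=M_tn_t$, for which $\|v_t\|\le\|n_t\|_{M_t}$. Next, Assumption 3 gives

$$\mathbb E\big[e^{\|\omega_t\|^2/(2\sigma^2)}\mid\mathcal F_{t-1}\big]\le1+2e^{-R^2/(8\sigma^2)}\le e^{16\sigma^2/R^2}.$$

By iterated conditioning and Markov's inequality, each of the bounds

$$\sum_t\|\omega_t\|^2\le\frac{32\sigma^4T}{R^2}+2\sigma^2\log\frac3\delta,\qquad\sum_t\|\xi_t\|^2\le\sigma^2\Big(T+\log\frac3\delta\Big)$$

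holds with probability at least $1-\delta/3$. The parameters satisfy $\kappa\sigma^2\le\tau^2G^2$ and $\sigma^2/R\le8\tau G$. On the intersection of the three events, (7) therefore gives

$$\frac1T\sum_t\|n_t\|_{M_t}^2\lesssim\frac{\mathcal B_T}{\alpha T}+\tau^2G^2+\frac{\sigma^2}T\log\frac2\delta .$$

Lemma 3 and the definition of $\alpha$ prove (2).

*Step 3: tuning.* Put $\rho=\nu B/(\gamma T)$ and $\tau_0=\max\{(\rho\sigma^2/G^4)^{1/5},(\rho/G^2)^{1/4}\}$. Take $\tau=\min\{\tau_0,1/2\}$. If $\tau_0\le1/2$, the middle term of (2) is at most $2\tau^2G^2$, and $\tau^2G^2=\max\{r_T(\nu),G\sqrt\rho\}$. If $\tau_0>1/2$, then (3) follows from $S_T\le G^2$. ∎

### A.2 Proof of Theorem 2

A simple example handles short horizons. Choose an interior point $o$ with $\|o-\theta_1\|\ge D/3$, and let $F_t=\frac L2\|\cdot-o\|^2$, with $F_\star=0$ and no noise. This problem lies in $\mathcal M_T(\Theta)$ and has $\mathcal V_T=0$. Its first round alone gives

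$$S_T\ge G^2/(9T). \tag{8}$$

For the main construction we first specify gradients and then build objectives around them. A *local rule* assigns to each $x\in\Theta$ a finitely supported law of a pair $(h,g)$, as follows. A variable $\zeta$ is drawn from a fixed finite distribution, and $h=h(x,\zeta)$. Given $\zeta$, the vector $g-h$ is centered and satisfies $\mathbb E\exp(\|g-h\|^2/\sigma^2)\le2$. A procedure *runs against the rule* if in each round a fresh pair $(h_t,g_t)$ is drawn at $x=\theta_t$ and only $g_t$ is revealed.

**Lemma 4 (From local rules to problems).** *There is a universal $c_0\in(0,1/8]$ with the following property. Let $B\ge LD^2$, and let a local rule satisfy $\|h\|\le H\le c_0G$. Suppose that some $H$-Lipschitz function $f$ on $\Theta$ satisfies*

$$\langle\mathbb E[h\mid g],y-x\rangle\ge f(y)-f(x)-\frac B{2T}\qquad\text{for all }x,y\in\Theta, \tag{9}$$

*where $(h,g)$ is drawn at $x$. Suppose also that a procedure run against the rule has $T^{-1}\sum_t\|\mathcal G(\theta_t,h_t)\|^2\ge r$ with probability at least $3/4$. Then $\mathbb P(S_T\ge r)\ge1/2$ for this procedure on some problem in $\mathcal M_T(\Theta)$ with $\mathcal V_T=0$.*

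*Proof.*

*Step 1: smooth objectives with interior minimizers.* Fix interior points $o_1,o_2,o_3$ at pairwise distances at least $D/3$. Let $\chi_i(y)=[1-36\|y-o_i\|^2/D^2]_+^3$. These $C^2$ functions are positive on disjoint sets, so two of them vanish at $\theta_t$ together with their gradients. Use an independent fair coin to label these two $\chi_-$ and $\chi_+$. Define

$$\pi_t(y)=\langle h_t,y-\theta_t\rangle+\frac HD\|y-\theta_t\|^2,\qquad\phi_t=(1-\chi_--\chi_+)\pi_t-HD\chi_-+5HD\chi_+ .$$

On $\Theta$ we have $-HD\le\pi_t\le2HD$. This gives the following properties.

- We have $\phi_t(\theta_t)=0$ and $\nabla\phi_t(\theta_t)=h_t$.
- We have $\phi_t\ge-HD$, with equality at the interior center of $\chi_-$.
- The average of $\phi_t$ over the coin is $(1-\chi_--\chi_+)\pi_t+2HD(\chi_-+\chi_+)\ge\pi_t$.
- By the product rule, $\|\nabla\phi_t\|\le C_1H$ and $\|\nabla^2\phi_t\|_{\rm op}\le C_1H/D$ on $\Theta$, with $C_1$ universal.

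In particular, $\phi_t$ is $L$-smooth if $c_0\le1/C_1$.

*Step 2: the budget.* Let $F_\star=0$, $v_1=B$ and $v_{t+1}=v_t+\phi_t(\theta_{t+1})$. Set $F_t=v_t+\phi_t$ until the first round in which $v_t<HD$. From that round on, set $F_t\equiv0$ and $g_t=0$. For every procedure, $F_t\ge0$ and $F_{t+1}(\theta_{t+1})\le F_t(\theta_{t+1})$. Hence $\mathcal V_T=0$ and $\mathcal B_T=B$.

*Step 3: stopping is unlikely.* Consider the run without stopping, and put

$$X_t=\phi_t(\theta_{t+1})-f(\theta_{t+1})+f(\theta_t),\qquad s_t=\|\theta_{t+1}-\theta_t\|.$$

Let $\mathbb E_t$ condition on the seed, all earlier rounds, and $g_t$. These determine $\theta_{t+1}$. By Step 1 and (9), with $C_2=C_1+1$,

$$\mathbb E_tX_t\ge\frac{Hs_t^2}D-\frac B{2T},\qquad|X_t|\le C_2Hs_t .$$

Let $\Lambda=C_2^2HD$. Then $|X_t|\le\Lambda$ and $X_t^2/\Lambda\le Hs_t^2/D$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbb E_te^{-X_t/\Lambda}\le e^{B/(2T\Lambda)}$. Therefore

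$$Z_t=\exp\Big(-\frac1\Lambda\sum_{i\le t}\Big(X_i+\frac B{2T}\Big)\Big)$$

is a nonnegative supermartingale with $Z_0=1$.

If $v_{t+1}<HD$ for some $t<T$, then $\sum_{i\le t}X_i\le2HD-B\le-3B/4$. In that case $Z_t\ge e^{B/(4\Lambda)}\ge e^{1/(4C_2^2c_0)}\ge4$, provided $c_0$ is small enough. By Ville's inequality, stopping has probability at most $1/4$. Thus $S_T\ge r$ with probability at least $1/2$.

*Step 4: fixing the hidden variables.* By averaging, this probability is at least $1/2$ conditionally on some value of the whole sequence of $\zeta_t$'s and coins. With that sequence fixed, $F_t$ is a function of $\theta_1,\dots,\theta_t$, and Assumptions 1–3 hold. In the sample-loss formulation of [1], one may take the loss $F_t(\theta)+\langle\xi_t,\theta-\theta_t\rangle$. ∎

**Lemma 5 (Hidden reversals).** *Let $0<a\le\frac A{16}e^{-4A^2/\sigma^2}$. There are finitely supported real random variables $(\zeta,Y)$ with $|\zeta|\le A$ and*

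$$\mathbb P(\zeta=-A)\ge\frac{a^2}{4A^2},\qquad\mathbb E[Y\mid\zeta]=\zeta,\qquad\mathbb E\big[e^{(Y-\zeta)^2/\sigma^2}\mid\zeta\big]\le2,\qquad|\mathbb E[\zeta\mid Y]|\le\frac{8a^2}\sigma\le a .$$

*Proof.* Since $Ae^{-4A^2/\sigma^2}\le\sigma$, we have $a\le\sigma/8$. Put $q=a/A$ and $p=q^2/(1+q^2)$. Draw a uniform sign $\varsigma$ and, independently, one of three branches.

| Probability | $\zeta$ | $Y$ |
|---|---|---|
| $p$ | $\varsigma A$ | $\varsigma A$ |
| $(1-p)q$ | $\varsigma a$ | $-\varsigma A$ |
| $(1-p)(1-q)$ | $\varsigma a$ | $\pm\sigma/2$, with mean $2\varsigma a/(1-q)$ |

The last branch is well defined because $2a/(1-q)\le4a\le\sigma/2$. We have $\mathbb P(\zeta=-A)=p/2\ge q^2/4$. When $|\zeta|=A$ there is no noise. Given $\zeta=\varsigma a$, the mean of $Y$ is $-\varsigma a+2\varsigma a=\zeta$, and the exponential moment is at most $qe^{4A^2/\sigma^2}+e^{25/64}<2$.

Given $Y$ and the event that one of the first two branches occurred, $\zeta$ has mean zero, because $pA=(1-p)qa$. Given $Y$ and the third branch, its mean is $\pm4a^2/((1-q)\sigma)$. The tower property gives the last claim. ∎

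**Lemma 6 (Boundary layers).** *Let $\Theta$ and $k$ be as in Theorem 2. Let $A\le G$, $0<a\le A/16$ and $w=\gamma a/k$. In case (b), assume also that $a\le\gamma A^2/D$. There are concave $1$-Lipschitz functions $\psi\ge0$ and $\psi_0$ on $\Theta$, with unit supergradients $u(x)$ and $u_0(x)$, such that $h=\frac A4u_0(x)+\eta u(x)$ satisfies:*

*(i) if $\psi(x)\le w$ and $-A\le\eta\le-3A/4$, then $\|\mathcal G(x,h)\|\ge A/4$;*

*(ii) if $\psi(x)>w$ and $\eta\ge0$, then $\|\mathcal G(x,h)\|\ge a/8$.*

*Proof.* Write $x^+=\Pi_\Theta(x-\gamma h)$. Note that $\gamma A\le D/2$ and $w\le\gamma A/16$.

*Case (a).* Let $x_1\ge\dots\ge x_k$ be the ordered coordinates or eigenvalues of $x$. Let $e_1,\dots,e_k$ be the corresponding basis vectors or rank-one eigenprojections, chosen measurably. Take $\psi=x_k$, $\psi_0=-x_1$, $u=e_k$ and $u_0=-e_1$. On both domains $x^+=\sum_ix_i^+e_i$, where

$$x_i^+=[x_i-\gamma h_i-\mu]_+,\qquad\mu\ge0,\qquad\sum_ix_i^+=D/\sqrt2\ \text{ if }\mu>0 .$$

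For (i), if $\mu\le\gamma A/2$, then $x_k^+-x_k\ge\gamma A/4$. Otherwise $x_i^+\le[x_i-\gamma A/4]_+$ for all $i<k$. Then either one of these coordinates falls by at least $\gamma A/4$, or all of them vanish and $x_k^+-x_k\ge D/\sqrt2-w\ge\gamma A/4$.

For (ii), if $\mu\le\gamma A/8$, then $x_1^+-x_1\ge\gamma A/8$. Otherwise $\mu>w$, so every coordinate $i\ge2$ falls by at least $w$. The sum of the coordinates does not fall, and hence $x_1^+-x_1\ge(k-1)w\ge\gamma a/2$.

*Case (b).* Let $p$ and $p'=p+Du$ be the endpoints of a diameter. Take $\psi(x)=\psi_0(x)=\langle u,x-p\rangle$. For $y\in\Theta$, the inequality $\|y-p'\|\le D$ gives $\|y-p\|^2\le2D\psi(y)$. The projection inequality gives

$$(A/4+\eta)\big(\psi(x^+)-\psi(y)\big)\le\|\mathcal G(x,h)\|\,\|x^+-y\|. \tag{10}$$

For (i), we have $\psi(x^+)\le w+3\gamma A/4\le D/2$. Taking $y=p'$ in (10) gives $\|\mathcal G(x,h)\|\ge A/4$.

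For (ii), if $\psi(x^+)\le w/2$, then $\|\mathcal G(x,h)\|\ge w/(2\gamma)=a/2$. Otherwise, taking $y=p$ gives

$$\|\mathcal G(x,h)\|\ge\frac A4\sqrt{\frac{\psi(x^+)}{2D}}\ge\frac18\sqrt{\frac{\gamma aA^2}D}\ge\frac a8.\qquad∎$$

**Proof of Theorem 2.**

*Step 1: parameters.* Put $A=c_0\Gamma/2$, $H=2A$, $a=c\sqrt r$ and $w=\gamma a/k$. Since $8A^2\le\Gamma^2$, a sufficiently small universal $c$ ensures the hypotheses of Lemmas 5 and 6, together with

$$\frac{256\gamma a^5}{kA\sigma^2}\le\frac B{2T}. \tag{11}$$

*Step 2: the local rule.* Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(z)=\frac A4[1-z/(2w)]_+$. Let

$$f=\frac A4\psi_0+\varphi\circ\psi,\qquad\bar h(x)=\frac A4u_0(x)+\varphi'(\psi(x))\,u(x).$$

The function $f$ is $H$-Lipschitz. Since $\varphi$ is concave and nondecreasing, $\bar h(x)$ is a supergradient of $f$ at $x$.

If $\psi(x)>w$, set $h=g=\bar h(x)$. If $\psi(x)\le w$, take $(\zeta,Y)$ from Lemma 5 and set

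$$h=\bar h(x)+\zeta u(x),\qquad g=\bar h(x)+Yu(x).$$

In both cases $\|h\|\le H$.

*Step 3: verification of (9).* Outside the layer, (9) follows from the supergradient inequality. Inside it, put $z=\psi(x)\le w$ and $s=\langle u(x),y-x\rangle$. Then $0\le\psi(y)\le z+s$, and

$$\varphi(\psi(y))\le\varphi(z+s)\le\varphi(z)+\varphi'(z)s-\frac A{16w}\min\{s^2,w|s|\}.$$

The second inequality is an equality for $-z\le s\le w$, because $\varphi''=-A/(8w)$ on $(0,2w)$. It extends to $s>w$ by concavity. Put $\beta=8a^2/\sigma\le A/16$. By Lemma 5,

$$\langle\mathbb E[h\mid g],y-x\rangle-f(y)+f(x)\ge\frac A{16w}\min\{s^2,w|s|\}-\beta|s|\ge-\frac{4w\beta^2}A .$$

The quantity $4w\beta^2/A$ is the left side of (11), which proves (9).

*Step 4: the accumulated gap.* Run any procedure against this rule, and let $U_t=\min\{1,16\|\mathcal G(\theta_t,h_t)\|^2/A^2\}$. Inside the layer, Lemma 6(i) gives $U_t=1$ whenever $\zeta_t=-A$. Outside it, Lemma 6(ii) gives $U_t\ge a^2/(4A^2)$. In either case, the mean of $U_t$ given the seed and the earlier rounds is at least $a^2/(4A^2)$.

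Put $N=Ta^2/(4A^2)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-\sum_tU_t}\le e^{-N/2}$. Hence $\mathbb P(\sum_tU_t\le N/4)\le e^{-N/4}$.

If $N\ge6$, the average squared gap is therefore at least $a^2/256$ with probability at least $3/4$, and Lemma 4 completes the proof. If $N<6$, then $a^2\le24A^2/T\le G^2/T$, and (8) suffices. ∎

### A.3 Proof of Corollary 1

The lower bounds follow from Theorem 2 with $\Gamma=G$. For the upper bounds, put $\rho=\nu B/(\gamma T)$ and $r=r_T(\nu)=(\rho\sigma^2G)^{2/5}$. Since $S_T\le G^2$, we may assume $r\le G^2$. From $B\ge LD^2$ we get $\rho\ge G^2/T$. Therefore

$$\frac{\sigma^2}T\le\frac{\rho\sigma^2}{G^2}=r\Big(\frac r{G^2}\Big)^{3/2}\le r,\qquad G\sqrt\rho=r\Big(\frac{rG^2}{\sigma^4}\Big)^{1/4}.$$

The second expression is at most $r$ if $\sigma\ge G$. The same holds if $r\le G^2e^{-G^2/\sigma^2}$, because $e^{-z}\le z^{-2}$. In either regime, the right side of (3) is of order $r$ for fixed $\delta$.

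Take $\nu=d$ for the supremum. For the simplex and the spectraplex, replacing $d$ by $\nu=d+1$ changes (3) by at most a constant factor. For a fixed body, the second regime holds once $B/T$ is small enough. ∎

### A.4 Proof of Theorem 3

*Step 1: the local rule.* By reflection, assume $\theta_1\ge D/2$. Let $a=c_0\min\{\sigma,G\}/5$ and $H=5a$. At $x>0$, set $h=a$. At $x=0$, let $h$ be uniform on $\{-a,5a\}$. In both cases, let $g\in\{\pm15a\}$ have mean $h$. Then $|g-h|\le20a\le\sigma/2$, so this is a local rule.

At $x=0$, Bayes' formula gives

$$\mathbb E[h\mid g=-15a]=\frac{34a}{26},\qquad\mathbb E[h\mid g=15a]=\frac{86a}{34}.$$

Both values exceed $a$, so (9) holds with $f(x)=ax$.

*Step 2: counting rounds.* Since $g_t^2$ is constant, (4) becomes $\theta_{t+1}=\Pi_\Theta(\theta_t-\ell m_t)$, where $\ell>0$ is deterministic and $m_t=\widehat m_t/(15a)\in[-1,1]$. Define

$$\Sigma=\sum_{t<T}m_t,\qquad N_0=\#\{t\le T:\theta_t=0\},\qquad N_1=\#\{t\le T:\theta_t\ge D/4\}.$$

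Summing $\theta_{t+1}\le\theta_t-\ell m_t+\ell\,\mathbf 1\{\theta_{t+1}=0\}$ gives $N_0\ge\Sigma-\theta_1/\ell$. Each step has length at most $\ell$, so $N_1\ge\min\{T,\theta_1/(2\ell)\}$. Since $\Sigma\le T$, these bounds imply

$$N_0+2N_1\ge\Sigma. \tag{12}$$

*Step 3: concentration, uniformly in the tuning.* The weights of the bias-corrected average satisfy

$$\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^t}\le(1-\beta_1)\beta_1^{t-i}+\frac1t,$$

because $(1-\beta_1)\beta_1^t/(1-\beta_1^t)\le1/t$. Thus $\Sigma=\sum_{i<T}W_ig_i/(15a)$ for deterministic weights with $0\le W_i\le2+\log T$ and $\sum_iW_i=T-1$. The mean of $g_i$ given the earlier rounds is at least $a$. Chebyshev's inequality for the martingale part gives $\Sigma\ge T/16$ with probability $1-O(T^{-1}\log T)$.

Let $N_0'$ count the rounds with $\theta_t=0$ and $h_t=-a$. Then $N_0'-N_0/2$ is a sum of martingale differences with variance at most $T/4$. Hence $N_0'\ge N_0/2-T/64$ with probability $1-O(T^{-1})$.

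On these two events, (12) gives $N_0'+N_1\ge T/64$. Each of these rounds has $|\mathcal G(\theta_t,h_t)|=a$, because $\gamma a\le D/4$. So there is a universal $T_0$ such that, for $T\ge T_0$, the average squared gap is at least $a^2/64$ with probability at least $3/4$. Lemma 4 proves the theorem for such $T$, and (8) proves it for $T<T_0$. ∎
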